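# Hardness of Approximation and Learning at Negligible Distance from the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach and Shalev-Shwartz showed that a family of labeled distributions with small *variance* is hard for linear classes, shallow networks, correlation queries and gradient-descent. Families of $\mathrm{AC}^0$ functions can have exponentially small variance, but not under the uniform distribution. We ask how far from uniform the inputs must be, and show that a negligible distance suffices. For all constants $\epsilon>0$ and $c$, we construct an $\mathrm{AC}^0$ family of variance $2^{-n^{1-\epsilon}}$ in which every example is drawn from the uniform distribution with probability $1-2^{-\log^c n}$. Both parameters are essentially optimal. As a consequence, the exponential lower bounds survive quasi-polynomially many unlabeled examples. For the exponential loss, the hardness of approximation holds under the uniform distribution itself.

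**Keywords:** hardness of approximation, correlation queries, constant-depth circuits, smooth threshold degree, unlabeled data

## 1 Introduction

Let $\mathcal A$ be a finite family of pairs $(f,\mathcal D)$, where $f:\{\pm1\}^n\to\{\pm1\}$ is a target function and $\mathcal D$ is a distribution over inputs. Writing $\langle f,\phi\rangle_{\mathcal D}=\mathbb E_{x\sim\mathcal D}[f(x)\phi(x)]$, the variance of the family is

$$\mathrm{Var}(\mathcal A)=\sup_{\|\phi\|_\infty\le1}\ \mathbb E_{(f,\mathcal D)\sim\mathcal A}\big[\langle f,\phi\rangle_{\mathcal D}^2\big].$$

Malach and Shalev-Shwartz (2020) derive hardness of both approximation and learning from an upper bound on this quantity. They give two kinds of examples. Parities have variance $2^{-n}$ under the uniform distribution $\mathcal U$. Constant-depth circuits reach variance $2^{-\Omega(n^{1/3})}$, but each target comes with a distribution tailored to it.

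Some tailoring is necessary. By the theorem of Linial, Mansour and Nisan (1993), every $\mathrm{AC}^0$ family under $\mathcal U$ has variance at least $2^{-\mathrm{polylog}(n)}$. So the complexity changes from quasi-polynomial to exponential somewhere between the distribution-specific and the distribution-free settings. Distribution families cover both settings, which lets us ask where.

Call a distribution **$\delta$-uniform** if $\mathcal D(x)\ge(1-\delta)\,\mathcal U(x)$ for all $x$. Equivalently, an example is drawn from $\mathcal U$ with probability $1-\delta$, and from some other distribution otherwise. Labels are always correct. *How small can $\delta$ be in an $\mathrm{AC}^0$ family of exponentially small variance?*

We prove the following, for arbitrary constants $\epsilon>0$ and $c\ge1$:

1. There is a $2^{-\log^c n}$-uniform $\mathrm{AC}^0$ family of variance at most $2^{-n^{1-\epsilon}}$.
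2. This is essentially optimal. No family has variance below $2^{-n}$, and at depth $H$ the variance is at least $2^{-O(\log^H n)}$ once $\delta\le2^{-C\log^H n}$, for a large enough constant $C$.
3. At depth three, there is a $\delta$-uniform family of variance $2^{-\tilde\Omega(\sqrt{\delta n})}$ for every $n^{-1/2}\le\delta\le\frac12$. At depth two, the variance is at least $n^{-O(\log n)}$ even for $\delta=\frac14$.
4. On the family in item 1, linear classes and correlation queries have cost $2^{n^{1-\epsilon}}$, even if the features or queries are chosen after seeing $2^{\log^c n}$ unlabeled examples.
5. Under the *exactly* uniform distribution, weakly approximating $\mathrm{AC}^0$ in the exponential loss requires linear classes and depth-two networks of size or weight $2^{n^{1-\epsilon}}$.

Items 1 and 3 are the main results. To prove them, we construct a circuit whose correlations with all low-degree polynomials can be cancelled by adding a tiny amount of correctly labeled mass to $\mathcal U$.

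## 2 Related Work

We describe the closest earlier results, and the ideas that our proofs borrow.

### 2.1 Hardness of Approximation

**Orthogonalizing Distributions.** A function has threshold degree above $d$ exactly when it is orthogonal to all polynomials of degree $d$ under some distribution. The pattern matrix method (Sherstov, 2011) turns such a distribution into a family of variance $2^{-d}$ (Gollakota, Karmalkar and Klivans, 2020). Threshold degree $\Omega(n^{1/3})$ was shown for DNFs by Minsky and Papert (1969), $\tilde\Omega(\sqrt n)$ for the depth-three surjectivity function by Bun and Thaler (2019), and $n^{1-\epsilon}$ for $\mathrm{AC}^0$ by Sherstov and Wu (2019). Thus our exponents are known when the distributions are unrestricted.

**Smoothness.** To bound sign-rank, Razborov and Sherstov (2010) introduced orthogonalizing distributions that are at least $\gamma\,\mathcal U$ on almost all inputs. Bun and Thaler (2019) and Sherstov and Wu (2019) developed this notion, the latter reaching degree $n^{1-\epsilon}$. In these works $\gamma$ is exponentially small in a power of $n$. We obtain $\gamma=1-2^{-\log^c n}$ at the same degree, with a larger constant depth. We know of no earlier $\mathrm{AC}^0$ construction with degree $n^{\Omega(1)}$ and even constant $\gamma$.

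**Techniques.** Our amplification step composes with a gadget and then compresses the input into a list. This scheme is due to Bun and Thaler (2017), and Sherstov and Wu (2019) use it with a Minsky–Papert gadget, as we do. We also use the symmetrization of Ambainis (2005), and a correction on inputs of low weight in the manner of Razborov and Sherstov (2010). Our use of Markov's inequality for polynomials follows Nisan and Szegedy (1994) and Beigel (1994). The new ingredients are the analysis of the gadget around a Poisson distribution, and a composition that keeps this distribution intact.

### 2.2 Computational Hardness

**Learning near the Uniform Distribution.** Low-degree approximation of $\mathrm{AC}^0$ extends to several structured distributions (Chandrasekaran et al., 2026; Feng et al., 2026). Our result shows that being negligibly close to uniform does not suffice. Klivans, Stavropoulos and Vasilyan (2024) learn $\mathrm{AC}^0$ from contaminated uniform examples in quasi-polynomial time, by filtering outliers from a quasi-polynomial sample. Their algorithm learns our families, so our lower bounds are specific to the methods and sample sizes considered here. The sensitivity of convex losses to a small part of the data is familiar from the study of label noise (Long and Servedio, 2010).

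**Statistical Queries.** Feldman and Ghazi (2017) show that learning DNFs under a fixed distribution takes $2^{n^{1-\epsilon}}$ statistical queries of tolerance $n^{-\beta\log n}$, for a small constant $\beta$. Our bound is for correlation queries only, but holds for exponentially small tolerance.

## 3 Problem Setting

Logarithms are in base two, $+1$ stands for "true", and $\chi_S(x)=\prod_{i\in S}x_i$. The set $\mathbb N$ includes $0$, and $|Y|$ is the sum of the coordinates of $Y\in\mathbb N^m$. We use the following objects.

- A **family** is an indexed collection $\mathcal A=\{(f_z,\mathcal D_z):z\in\mathcal Z\}$, with $z$ drawn uniformly. It is $\delta$-uniform if every $\mathcal D_z$ is.
- When $\mathcal Z=\{\pm1\}^n$, the **induced function** is $F(x,z)=f_z(x)$. The **induced distribution** $\mathcal D'$ draws $z$ and then $x\sim\mathcal D_z$. If $\mathcal A$ is $\delta$-uniform, so is $\mathcal D'$.
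- A **linear class** is $\mathcal H_\Psi=\{x\mapsto\langle w,\Psi(x)\rangle:\|w\|_2\le B\}$, for an embedding $\Psi:\{\pm1\}^n\to[-1,1]^N$.
- A **depth-two network** is $h(x,z)=\sum_{i=1}^k u_i\,\sigma(\langle w_i,x\rangle+\langle w_i',z\rangle+b_i)$. Here $\sigma$ is 1-Lipschitz, $|\sigma(0)|\le1$, and the vectors $u,b,w_i,w_i'$ have Euclidean norm at most $R$, with $R\ge1$.

Let $L_{f(\mathcal D)}(h)=\mathbb E_{x\sim\mathcal D}\,\ell(h(x),f(x))$. A loss $\ell$ is *admissible* if it is nonnegative and convex in its first argument, with $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-y$. By convexity,

$$L_{f(\mathcal D)}(h)\ge\ell_0-\langle f,h\rangle_{\mathcal D}.\tag{1}$$

The hinge loss is admissible, and so are the square and logistic losses after scaling. So is the exponential loss $e^{-\hat yy}$, for which we write $L^{\exp}$.

## 4 Approximation and Learnability of Nearly Uniform Families

We begin with three cases in which the variance cannot be too small. We then show what follows when a nearly uniform family does have small variance.

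**Proposition 1.** *Let $\mathcal A$ be a $\delta$-uniform family over $\{\pm1\}^n$.*

1. *$\mathrm{Var}(\mathcal A)\ge2^{-n}$.*
2. *If the targets have circuits of constant depth $H$ and polynomial size, there is $N=2^{O(\log^H n)}$ such that $\delta\le1/(32N)$ implies $\mathrm{Var}(\mathcal A)\ge1/(4N)$.*
3. *If the targets are DNFs with at most $s\ge2$ terms and $\delta\le\frac14$, then $\mathrm{Var}(\mathcal A)\ge n^{-O(\log s)}$.*

**Proof.** For item 1, a uniformly random $\phi:\{\pm1\}^n\to\{\pm1\}$ has $\mathbb E_\phi\langle f,\phi\rangle_{\mathcal D}^2=\sum_x\mathcal D(x)^2\ge2^{-n}$.

For item 2, Tal (2017) shows that such a circuit has Fourier weight at most $\frac18$ above degree $r=O(\log^{H-1}n)$. Let $p$ be the part of $f$ of degree at most $r$, and let $N\le(n+1)^r$ count the sets of size at most $r$. Then $\|p\|_\infty\le\sqrt N$, so

$$\mathbb E_{\mathcal D}(f-p)^2\le\tfrac18+\delta(1+\sqrt N)^2\le\tfrac14.$$

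Hence $\langle f,p\rangle_{\mathcal D}\ge\frac12$, and Cauchy–Schwarz gives $\sum_{|S|\le r}\langle f,\chi_S\rangle_{\mathcal D}^2\ge\frac14$. Now average over the family.

For item 3, suppose $f$ has a satisfiable term $T$ with at most $\log(8s)$ literals. Viewing $T$ as a 0/1 function, $\langle f,T\rangle_{\mathcal D}=\Pr_{\mathcal D}[T=1]\ge3/(32s)$. Otherwise $\Pr_{\mathcal U}[f=1]\le\frac18$, so $\Pr_{\mathcal D}[f=1]\le\frac38$ and $|\langle f,1\rangle_{\mathcal D}|\ge\frac14$. In both cases one of at most $(2n+1)^{\log(8s)}$ fixed functions has correlation at least $3/(32s)$ in absolute value. ∎

In the rest of this section, $\mathcal A$ is $\delta$-uniform with $\delta\le\frac12$, and $v=\mathrm{Var}(\mathcal A)$. The correlation estimates are those of Malach and Shalev-Shwartz (2020), and we include their short proofs. Near-uniformity adds two things.

First, $K$ unlabeled examples from $\mathcal D_z$ can be coupled with $K$ uniform examples that are independent of $z$, so that the two samples agree with probability at least $1-K\delta$. Second, bounds transfer to the uniform distribution when the loss is exponential.

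**Lemma 2.** *If $\mathcal D$ is $\delta$-uniform on $\{\pm1\}^n$ and $\delta\le\frac12$, then for every target $f$ and real-valued $h$,*

$$L^{\exp}_{f(\mathcal U)}(h)\ge1-2|\langle f,h\rangle_{\mathcal D}|-2n\delta.$$

**Proof.** We may assume that the left side is at most 1. Then $e^{-f(x)h(x)}\le2^n$ for every $x$, so $fh\ge-n$ everywhere. Therefore $\langle f,h\rangle_{\mathcal D}\ge(1-\delta)\langle f,h\rangle_{\mathcal U}-n\delta$. Rearrange and apply (1). ∎

### 4.1 Approximation using Linear Classes

**Theorem 3.** *Let $\ell$ be admissible, and let $\Psi$ be chosen by any rule from $K$ unlabeled examples of $\mathcal D_z$. In expectation over $z$ and $\Psi$,*

$$\mathbb E\min_{h\in\mathcal H_\Psi}L_{f_z(\mathcal D_z)}(h)\ge\ell_0(1-K\delta)-B\sqrt{Nv}.$$

*Moreover, every fixed $\Psi$ satisfies*

$$\mathbb E_z\min_{h\in\mathcal H_\Psi}L^{\exp}_{f_z(\mathcal U)}(h)\ge1-2B\sqrt{Nv}-2n\delta.$$

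**Proof.** For fixed $\Psi$,

$$\mathbb E_z\max_{h\in\mathcal H_\Psi}|\langle f_z,h\rangle_{\mathcal D_z}|\le B\Big(\sum_{i=1}^N\mathbb E_z\langle f_z,\Psi_i\rangle_{\mathcal D_z}^2\Big)^{1/2}\le B\sqrt{Nv}.$$

With Lemma 2, this proves the second claim. With (1), it gives expected loss at least $\ell_0-B\sqrt{Nv}$ when $\Psi$ is chosen from the uniform sample. The minimum loss always lies in $[0,\ell_0]$, so passing to the true sample changes its expectation by at most $K\delta\ell_0$. ∎

### 4.2 Approximation using Shallow Neural Networks

**Theorem 4.** *Let $\mathcal Z=\{\pm1\}^n$, let $\ell$ be admissible, and put $\Gamma=7R^2\sqrt{kn}\,v^{1/3}$. Every depth-two network $h$ satisfies*

$$L_{F(\mathcal D')}(h)\ge\ell_0-\Gamma\qquad\text{and}\qquad L^{\exp}_{F(\mathcal U)}(h)\ge1-2\Gamma-4n\delta.$$

**Proof.** Fix a neuron. Divide $[-R\sqrt n,R\sqrt n]$ into $J=\lceil v^{-1/3}\rceil$ equal intervals, and round $\langle w_i',z\rangle$ to the midpoint of its interval. This changes the neuron by at most $R\sqrt n/J$.

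For each $z$, the rounded neuron is one of $J$ fixed functions of $x$, each bounded by $4R\sqrt n$. Its correlation with $F$ under $\mathcal D'$ is therefore at most $4R\sqrt n\sqrt{Jv}$ in absolute value. The two bounds sum to at most $7R\sqrt n\,v^{1/3}$. Since $\|u\|_1\le R\sqrt k$, we get $|\langle F,h\rangle_{\mathcal D'}|\le\Gamma$. Apply (1), and Lemma 2 on $2n$ bits. ∎

### 4.3 Hardness of Learning with Correlation Queries

A correlation query is a function $\phi$ with $\|\phi\|_\infty\le1$. The oracle returns $\langle f_z,\phi\rangle_{\mathcal D_z}$ up to a tolerance $\tau$.

**Theorem 5.** *Consider a randomized algorithm that receives $K$ unlabeled examples, makes $q$ correlation queries of tolerance $\tau$, and outputs a classifier. For some valid oracle, its expected zero-one loss on a random member of $\mathcal A$ is at least*

$$\tfrac12-K\delta-qv/\tau^2-\sqrt v.$$

**Proof.** Let the oracle answer 0 whenever this is allowed. Consider a reference run with the same coins, the uniform sample, and all answers equal to 0. Its queries and output are independent of $z$. Hence its expected loss is at least $\frac12-\frac12\sqrt v$, and each of its queries has correlation above $\tau$ in absolute value with probability at most $v/\tau^2$. The true run thus equals the reference run except with probability $K\delta+qv/\tau^2$. ∎

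## 5 Nearly Uniform Families of Small Variance

We now prove the two main theorems. In both, the inputs and the indices range over $\{\pm1\}^n$, and $n$ is sufficiently large.

**Theorem 6.** *Fix $\epsilon\in(0,1)$ and an integer $c\ge1$. There is a family $\mathcal A$ such that:*

- *The induced function has a circuit of constant depth and polynomial size.*
- *$\mathcal A$ is $2^{-\log^c n}$-uniform.*
- *$\mathrm{Var}(\mathcal A)\le2^{-n^{1-\epsilon}}$.*

**Theorem 7.** *For $n^{-1/2}\le\delta\le\frac12$, there is a $\delta$-uniform family $\mathcal A$ whose induced function has a circuit of depth three and polynomial size, and*

$$\mathrm{Var}(\mathcal A)\le2^{-\Omega(\sqrt{\delta n}/\log^2n)}.$$

We work on two kinds of domains: cubes with the distribution $\mathcal U$, and $\mathbb N^m$ with a product Poisson distribution $\mathrm{Poi}(\theta)^{\otimes m}$.

**Definition 8.** Let $g$ be a $\pm1$-valued function on one of these domains, with distribution $P$. A function $\nu\ge0$ is a **$d$-counterweight** for $g$ if

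$$\sum_x\big(P(x)+\nu(x)\big)\,g(x)\,p(x)=0$$

for every polynomial $p$ of degree at most $d$. Its **mass** is $\|\nu\|=\sum_x\nu(x)$. On $\mathbb N^m$ we also require $\sum_Y\nu(Y)2^{|Y|}<\infty$, so that all sums converge absolutely.

A light counterweight gives a family of the required kind, by the pattern matrix construction.

**Lemma 9.** *Let $g:\{\pm1\}^r\to\{\pm1\}$ have a $d$-counterweight of mass at most $\delta$, and let $n\ge2r$. Define $y(x,z)\in\{\pm1\}^r$ by $y_i=z_{2i}x_{2i}$ if $z_{2i-1}=1$, and $y_i=z_{2i}x_{2i-1}$ otherwise. There is a $\delta$-uniform family with targets $f_z(x)=g(y(x,z))$ and variance at most $2^{-d}$.*

**Proof.** Let $\mu=(\mathcal U+\nu)/(1+\|\nu\|)$ and $\mathcal D_z(x)=2^{r-n}\mu(y(x,z))$. These are $\delta$-uniform distributions. Write $2^rg\mu=\sum_Sc_S\chi_S$. Then $c_S=\mathbb E_\mu[g\chi_S]$ lies in $[-1,1]$ and vanishes for $|S|\le d$.

Let $T_z(S)$ be the set of coordinates of $x$ read by $(y_i)_{i\in S}$. It depends only on the odd coordinates of $z$, and

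$$\langle f_z,\phi\rangle_{\mathcal D_z}=\sum_{|S|>d}c_S\,\hat\phi(T_z(S))\prod_{i\in S}z_{2i}.$$

Averaging the square over the even coordinates of $z$ leaves $\sum_Sc_S^2\,\hat\phi(T_z(S))^2$. A given set $T$ can equal $T_z(S)$ for at most one $S$, and then does so with probability $2^{-|S|}$. The full average is therefore at most $2^{-d}\sum_T\hat\phi(T)^2\le2^{-d}$. ∎

The mass of a counterweight drops exponentially under products. O'Donnell and Servedio (2010) take the product of whole orthogonalizing distributions to raise the degree. Here we keep only the two extreme terms of that product.

**Lemma 10.** *If $\nu$ is a $d$-counterweight for $g$ and $k$ is odd, then $\nu^{\otimes k}$ is a $d$-counterweight for $g(x^{(1)})\cdots g(x^{(k)})$. Its mass is $\|\nu\|^k$.*

**Proof.** A monomial of degree at most $d$ is a product $\prod_ip_i(x^{(i)})$ with $\deg p_i\le d$. For each $i$ we have $\sum Pgp_i=-\sum\nu gp_i$. Multiply these $k$ identities. ∎

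### 5.1 A Counterweight for the Surjectivity Function

Think of $Y\in\mathbb N^m$ as counting the occurrences of $m$ symbols in a list. Let $G_m(Y)=1$ if some coordinate of $Y$ is zero, and $G_m(Y)=-1$ otherwise. Define $\theta$ by $(1-e^{-\theta})^m=\frac12$, so that $G_m$ has mean zero under $P=\mathrm{Poi}(\theta)^{\otimes m}$. Since $e^{-\theta}=1-2^{-1/m}$, we have $\ln m\le\theta\le\ln(2m)$.

**Lemma 11.** *Let $d\ge1$ be an integer, $\eta\in(0,1]$ and $\lambda=\log(2d/\eta)$. There are $3\le m=O(d\lambda)$ and $t=O(d^2\lambda^3/\eta)$ such that $G_m$ has a $d$-counterweight of mass at most $\eta$, supported on $\{|Y|\le t\}$.*

The proof uses two facts about polynomials.

**Lemma 12.** *For every $Y\in\mathbb N^m$ there is a function $\zeta_Y$ on $\{Z\in\mathbb N^m:|Z|\le d\}$, with $\|\zeta_Y\|_1\le(2|Y|+1)^d$, such that $p(Y)=\sum_Z\zeta_Y(Z)p(Z)$ for all $p$ of degree at most $d$.*

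**Proof.** Newton's formula gives $p(Y)=\sum_{|I|\le d}\Delta^Ip(0)\prod_j\binom{Y_j}{I_j}$. The finite difference $\Delta^Ip(0)$ combines values $p(Z)$ with $Z\le I$, with coefficients of total absolute value $2^{|I|}$. By Vandermonde's identity, the total is at most $\sum_{i\le d}2^i\binom{|Y|}{i}\le(2|Y|+1)^d$. ∎

**Lemma 13.** *Let $\Lambda\ge8d$ be an integer, and let $q$ be a univariate polynomial of degree at most $d$ with $|q(y)|\le e^{y/\Lambda}$ on $\mathbb N$. Then for all $y\in\mathbb N$,*

$$|q(y)-q(0)|\le17\,(d/\Lambda)\,y\,e^{y/\Lambda}.$$

**Proof.** Let $T=d\Lambda$ and $\tilde q(y)=q(y)(1-y/T)^d$. Then $|\tilde q|\le1$ at the integers of $[0,T]$. Let $A$ be the maximum of $|\tilde q|$ on this interval. Markov's inequality for polynomials gives $|\tilde q'|\le2(2d)^2A/T=8dA/\Lambda\le A$ there. Hence $A\le1+A/2$, so $A\le2$ and $|\tilde q'|\le16d/\Lambda$. For an integer $y\le T$,

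$$|q(y)-q(0)|\le|\tilde q(y)-\tilde q(0)|+|q(y)|\big(1-(1-y/T)^d\big)\le\frac{16dy}{\Lambda}+\frac y\Lambda e^{y/\Lambda}.$$

For $y>T$, the trivial bound $2e^{y/\Lambda}$ suffices. ∎

**Proof of Lemma 11.** Set

$$m=\lceil Cd\lambda\rceil,\qquad y_0=\lceil2\log(2m)\rceil,\qquad\Lambda=\lceil136e^{10}my_0/\eta\rceil,\qquad t=4d\Lambda\ln\Lambda.$$

Since $\log\Lambda=O(\lambda+\log C)$, we can fix an absolute constant $C\ge3$ for which $m>2d\log\Lambda$. The stated bounds on $m$ and $t$ then hold. We also have $\Lambda\ge m\theta$ and $34dy_0/\Lambda\le\frac12$. We will show that

$$\deg p\le d\ \text{ and }\ G_mp\ge-1\text{ on }\{|Y|\le t\}\quad\Longrightarrow\quad\mathbb E_P[G_mp]\le\eta.\tag{2}$$

This implies the lemma. Indeed, consider the functionals $p\mapsto-\sum\nu G_mp$ on polynomials of degree at most $d$, where $\nu\ge0$ has mass at most $\eta$ and support in $\{|Y|\le t\}$. They form a compact convex set. If $p\mapsto\mathbb E_P[G_mp]$ were outside it, separation would give a polynomial with

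$$\mathbb E_P[G_mp]>\eta\cdot\max\Big\{0,\ \max_{|Y|\le t}\big(-G_m(Y)p(Y)\big)\Big\}.$$

A positive multiple of this polynomial would violate (2).

Fix a nonzero $p$ satisfying the hypothesis of (2). Let $a(Y)$ count the coordinates of $Y$ outside $[1,y_0]$, and define

$$\omega(Y)=2^{a(Y)}e^{|Y|/\Lambda},\qquad V=\max_{Y\in\mathbb N^m}\frac{|p(Y)|}{\omega(Y)}>0.$$

The maximum is attained at some $Y^*$, because $\omega$ grows exponentially. Write $Y^{j\to0}$ for $Y$ with coordinate $j$ set to zero. The weight $\omega$ is a product over coordinates, and the factor of coordinate $j$ lies between $e^{Y_j/\Lambda}$ and $2e^{Y_j/\Lambda}$. So Lemma 13, applied in coordinate $j$, gives

$$|p(Y)-p(Y^{j\to0})|\le34\,(d/\Lambda)\,Y_j\,V\omega(Y)\qquad\text{for all }Y\text{ and }j.\tag{3}$$

*Step 1: $Y^*$ has no zero coordinate.* Suppose $Y^*_j=0$, and obtain $Y$ by changing this coordinate to 1. Then $\omega(Y)=\frac12e^{1/\Lambda}\omega(Y^*)$. By (3), $|p(Y^*)|\le\frac32V\omega(Y)<V\omega(Y^*)$, a contradiction.

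*Step 2: $|Y^*|\le t$, and some coordinate of $Y^*$ lies in $[1,y_0]$.* Let $s=|Y^*|$, and let $\mathbf 1$ be the all-ones vector. For $|Z|\le d$ we have $\omega(\mathbf 1+Z)\le2^de^{(m+d)/\Lambda}\le2^de^2$. Apply Lemma 12 to $Z\mapsto p(\mathbf 1+Z)$ at the point $Y^*-\mathbf 1$, and divide by $V$. This gives

$$2^{a(Y^*)}e^{s/\Lambda}\le e^2(4s)^d\le e^2(8d\Lambda)^de^{s/(2\Lambda)}\le\Lambda^{2d}e^{s/(2\Lambda)}.$$

The middle step uses $u\le e^u$ for $u=s/(2d\Lambda)$. It follows that $s\le t$ and $a(Y^*)\le2d\log\Lambda<m$.

*Step 3: $V\le2$.* By Steps 1 and 2, $G_m(Y^*)=-1$ and $p(Y^*)\le1$. If $V>2$, this forces $p(Y^*)=-V\omega(Y^*)<-2$. Choose $j$ with $Y_j^*\le y_0$, and obtain $Y'$ by setting this coordinate to zero. By (3), $p(Y')\le\frac12p(Y^*)<-1$. But $G_m(Y')=1$ and $|Y'|\le t$, contradicting the hypothesis on $p$.

*Step 4: the correlation is small.* Let $P_0=\mathrm{Poi}(\theta)$, and let $P_1$ be $P_0$ conditioned on being positive. Since $G_m$ has mean zero,

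$$\mathbb E_P[G_mp]=\mathbb E_{P_0^{\otimes m}}[p]-\mathbb E_{P_1^{\otimes m}}[p].$$

Replace $P_0$ by $P_1$ one coordinate at a time. The distribution $P_0$ equals 0 with probability $e^{-\theta}$ and follows $P_1$ otherwise. So the difference equals

$$e^{-\theta}\sum_{j=1}^m\mathbb E_{Y\sim P_1^{\otimes j}\otimes P_0^{\otimes(m-j)}}\big[p(Y^{j\to0})-p(Y)\big].$$

Each distribution in this sum is pointwise at most $2P$, and $me^{-\theta}\le1$. By (3) and Step 3,

$$\mathbb E_P[G_mp]\le136\,(d/\Lambda)\,\mathbb E_P[Y_1\,\omega(Y)].$$

Since $\mathbb E\,2^{Y_1}=e^\theta$, a coordinate falls outside $[1,y_0]$ with probability at most $e^{-\theta}+e^\theta2^{-y_0}\le2/m$. Hence $\mathbb E\,16^{a(Y)}\le e^{30}$. Also $\mathbb E\,e^{4|Y|/\Lambda}=\exp(m\theta(e^{4/\Lambda}-1))\le e^8$, and $\mathbb E\,Y_1^2\le(\theta+1)^2\le y_0^2$. Hölder's inequality with exponents $2,4,4$ gives $\mathbb E_P[Y_1\omega(Y)]\le e^{10}y_0$. The choice of $\Lambda$ now proves (2). ∎

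### 5.2 From Poisson Counts to Uniform Bits

We next move counterweights to the cube. View an input as $M$ words $x_1,\dots,x_M$ of $b$ bits each. A map $\psi:\{\pm1\}^b\to\{0,1,\dots,m\}$ assigns a symbol to each word, with 0 serving as a blank. Define $Y(x)\in\mathbb N^m$ by $Y_j(x)=|\{i:\psi(x_i)=j\}|$ for $1\le j\le m$.

**Lemma 14.** *Let $\theta\ge1$, $d\ge1$ and $0<\kappa\le\frac1{100}$. Let $\nu$ be a $d$-counterweight for $g:\mathbb N^m\to\{\pm1\}$ under $P=\mathrm{Poi}(\theta)^{\otimes m}$, with $\sum_Y(P+\nu)(Y)\,2^{|Y|}\le2^W$. Suppose that the integer $M$ satisfies*

$$M\ge m\theta/\kappa\qquad\text{and}\qquad M\ge2W+6d\log(2M+1).$$

*Then for $b=\lceil2\log M\rceil$ and a suitable $\psi$, the function $g(Y(x))$ on $Mb$ bits has a $d$-counterweight $\nu'$ with $1+\|\nu'\|\le(1+6\kappa)(1+\|\nu\|)$.*

**Proof.** *Truncation.* Let $\mu=P+\nu$. Using Lemma 12, put $\zeta=\sum_{|Y|>M}\mu(Y)g(Y)\zeta_Y$. The function $(2s+1)^d2^{-s}$ decreases for $s\ge M\ge2d$, so

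$$\|\zeta\|_1\le2^{W-M}(2M+1)^d\le2^{-M/2}(2M+1)^{-2d}.$$

For $|Z|\le d$ we have $P(Z)\ge e^{-m\theta}/d!\ge2^{-M/2}(2M+1)^{-d}$. Since $\kappa\ge1/M$, it follows that $|\zeta|\le\kappa P$ pointwise. Define

$$\mu'=\mu\cdot\mathbb 1\{|Y|\le M\}+g\zeta.$$

Then $\mu'\ge(1-\kappa)P$ on $\{|Y|\le M\}$, and $\|\mu'\|\le(1+\kappa)\|\mu\|$. By the choice of $\zeta$, we have $\sum\mu'gp=\sum\mu gp=0$ whenever $\deg p\le d$.

*Comparison with the uniform distribution.* Let $\rho=2^{-b}\lfloor2^b\theta/M\rfloor>0$. Choose $\psi$ so that each nonblank symbol has probability $\rho$, which is possible since $m\rho\le\kappa$. Let $P^*$ be the law of $Y(x)$ for uniform $x$. Its support is $\{|Y|\le M\}$. A multinomial vector is a vector of independent Poisson variables conditioned on their sum, so

$$P^*(Y)=\mathrm{Poi}(M\rho)^{\otimes m}(Y)\cdot\frac{\Pr[\mathrm{Poi}(M-Mm\rho)=M-|Y|]}{\Pr[\mathrm{Poi}(M)=M]}.$$

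The first factor is at most $e^{m(\theta-M\rho)}P(Y)\le e^{\kappa}P(Y)$.

The distribution in the numerator has its mode at $u=\lfloor M-Mm\rho\rfloor\ge(1-2\kappa)M$. So the numerator is at most $\Pr[\mathrm{Poi}(u)=u]$. By Stirling's bounds this is at most $(2\pi u)^{-1/2}$, and the denominator is at least $e^{-1/(12M)}(2\pi M)^{-1/2}$.

Altogether $P^*\le(1+3\kappa)P$. Hence $\mu''=\frac{1+3\kappa}{1-\kappa}\mu'$ satisfies $\mu''\ge P^*$ and $\|\mu''\|\le(1+6\kappa)\|\mu\|$.

*Symmetrization.* Define $\nu'\ge0$ by

$$\mathcal U(x)+\nu'(x)=\mathcal U(x)\,\frac{\mu''(Y(x))}{P^*(Y(x))}.$$

The right side has total mass $\|\mu''\|$. It remains to check that for every monomial $p$ of degree at most $d$, the conditional mean $\mathbb E_{\mathcal U}[p(x)\mid Y(x)=Y]$ is a polynomial of degree at most $d$ in $Y$.

The monomial depends on $r\le d$ words. Its conditional mean is a fixed linear combination of the conditional probabilities that these words carry prescribed symbols. If symbol $j$ is prescribed $r_j$ times, this probability is $\prod_{j=0}^m(Y_j)_{r_j}/(M)_r$. Here $Y_0=M-|Y|$, and $(\cdot)_r$ is the falling factorial. This is a polynomial of degree $r$. ∎

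**Proof of Theorem 7.** Apply Lemma 11 with $\eta=\delta/2$. Then apply Lemma 14 with $\kappa=\delta/100$ and $2^W=e^{m\theta}+2^t$, which allows $M=O(d^2\lambda^3/\delta)$. We obtain a function on $O(d^2\lambda^4/\delta)$ bits with a $d$-counterweight of mass at most $\delta$. For $d=\lfloor c_0\sqrt{\delta n}/\log^2n\rfloor$ with a small constant $c_0>0$, it has at most $n/2$ bits, so Lemma 9 applies.

The induced function states that for some symbol $j$, no word of $y(x,z)$ carries $j$. Each word depends on $4b=O(\log n)$ bits of $(x,z)$. So the statement that a word does not carry $j$ is a CNF of polynomial size, and the induced function is an OR of CNFs. ∎

### 5.3 Amplifying the Degree

Composing two functions multiplies the degrees of their counterweights. The difficulty is that the natural composed counterweight uses the inner counterweight independently in every block. This can make $|Y|$ too large for Lemma 14. We instead choose these blocks from a distribution with bounded independence and small sets in its support.

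**Lemma 15.** *Let $g:\{\pm1\}^r\to\{\pm1\}$ have a $d$-counterweight $\nu_g$. Let $G:\mathbb N^m\to\{\pm1\}$ have mean zero under $P=\mathrm{Poi}(\theta)^{\otimes m}$, and a $D$-counterweight $\nu_G$ of mass $\eta\le1/(2r)$ supported on $\{|Y|\le t\}$. Then $g(G(Y^{(1)}),\dots,G(Y^{(r)}))$ has a $dD$-counterweight $\nu$ under $P^{\otimes r}$, with*

$$1+\|\nu\|\le\frac{1+\|\nu_g\|}{1-r\eta},\qquad\sum_Y(P^{\otimes r}+\nu)(Y)\,2^{|Y|}\le(1+\|\nu\|)\,2^{dDt}\,(2e^{m\theta})^r.$$

**Proof.** Testing Definition 8 on the constant polynomial shows that $\nu_G$, like $P$, gives equal mass to the two values of $G$. For $b\in\{\pm1\}$, let $P_b$ and $Q_b$ be the restrictions of $P$ and $\nu_G$ to $\{G=b\}$, normalized to be distributions. (If $\eta=0$, the $Q_b$ are not needed.) With $\beta=\eta/(1+\eta)$, put

$$\bar P_b=(1-\beta)P_b+\beta Q_b=\tfrac2{1+\eta}\,(P+\nu_G)\cdot\mathbb 1\{G=b\}.$$

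The distributions $\bar P_{+1}$ and $\bar P_{-1}$ have the same moments up to degree $D$.

For $A\subseteq[r]$ with $|A|\le dD$, define by truncated inclusion–exclusion

$$\pi(A)=\sum_{A\subseteq A'\subseteq[r],\ |A'|\le dD}(-1)^{|A'\setminus A|}\beta^{|A'|}=\beta^{|A|}\sum_{i=0}^{dD-|A|}\binom{r-|A|}{i}(-\beta)^i.$$

Set $\pi(A)=0$ for larger sets. Since $r\beta\le1$, the terms of the alternating sum do not increase in absolute value, so $\pi\ge0$. Möbius inversion gives $\sum_{A\supseteq S}\pi(A)=\beta^{|S|}$ for $|S|\le dD$. Thus $\pi$ is a probability distribution under which any $dD$ of the events $\{i\in A\}$ are independent, each with probability $\beta$. A union bound gives $\pi(\emptyset)\ge1-r\eta$.

For $y\in\{\pm1\}^r$, let $\Pi_{y,A}$ be the product distribution whose $i$-th block has law $Q_{y_i}$ if $i\in A$, and $P_{y_i}$ otherwise. The composed function equals $g(y)$ on its support. Define

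$$\mu=\frac1{\pi(\emptyset)}\sum_y(\mathcal U+\nu_g)(y)\sum_A\pi(A)\,\Pi_{y,A}.$$

Since $\sum_y\mathcal U(y)\Pi_{y,\emptyset}=P^{\otimes r}$, the function $\nu=\mu-P^{\otimes r}$ is nonnegative. Its mass satisfies the first bound.

Under each $\Pi_{y,A}$ in the sum, at most $dD$ blocks follow some $Q_b$, and each of these has sum at most $t$. Every other block has $\mathbb E\,2^{|Y^{(i)}|}\le2e^{m\theta}$, because $P_b\le2P$. This proves the second bound.

Finally, let $p=\prod_ip_i(Y^{(i)})$ be a monomial of degree at most $dD$. At most $dD$ of its factors are nonconstant, so

$$\sum_A\pi(A)\,\mathbb E_{\Pi_{y,A}}[p]=\prod_{i=1}^r\mathbb E_{\bar P_{y_i}}[p_i].$$

The $i$-th factor can depend on $y_i$ only if $\deg p_i>D$, which holds for at most $d$ indices. So the product is a polynomial of degree at most $d$ in $y$. Its sum against $(\mathcal U+\nu_g)g$ is zero, as required. ∎

**Proof of Theorem 6.** Let $D$ be a large integer. Here $\tilde O$ hides powers of $\log D$, and all constants may depend on $j$. We prove by induction that for every fixed $j\ge0$ there is a function $g_j$ such that:

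- $g_j$ has $\tilde O(D^{j+2})$ input bits.
- $g_j$ has a circuit of constant depth and size $\mathrm{poly}(D)$.
- $g_j$ has a $D^j$-counterweight of mass at most $\frac12$.

For $j=0$, take $g_0(x)=x_1x_2$ with the zero counterweight.

Given $g_j$, let $g$ be the product of three copies on disjoint variables. It has $r=\tilde O(D^{j+2})$ bits and, by Lemma 10, a $D^j$-counterweight of mass at most $\frac18$.

Apply Lemma 11 with degree $D$ and mass $\frac12$. Let $G$ be the product of $k=O(\log D)$ copies of the resulting function, where $k$ is odd and $2^{-k}\le1/(10r)$. Then $G$ has mean zero and $\tilde O(D)$ coordinates, each of intensity $\theta=O(\log D)$. By Lemma 10 it has a $D$-counterweight of mass at most $1/(10r)$, supported on vectors of sum $\tilde O(D^2)$.

Lemma 15 gives the composition of $g$ and $G$ a $D^{j+1}$-counterweight $\nu$ with $1+\|\nu\|\le\frac98\cdot\frac{10}9=\frac54$. It meets the hypothesis of Lemma 14 with

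$$W=\tilde O(D^{j+1}\cdot D^2+r\cdot D)=\tilde O(D^{j+3}).$$

The total intensity is also $\tilde O(D^{j+3})$. So Lemma 14 applies with $\kappa=\frac1{100}$ and $M=\tilde O(D^{j+3})$. It yields a function $g_{j+1}$ on $\tilde O(D^{j+3})$ bits, with a $D^{j+1}$-counterweight of mass at most $1.06\cdot\frac54-1<\frac12$.

To compute $g_{j+1}$, first test which symbols occur in the list. Each test is a DNF of polynomial size. Then evaluate the surjectivity functions, their products in groups of $k=O(\log D)$, and finally $g$. This takes constant depth and polynomial size, completing the induction.

Now choose $j$ and $\alpha$ with $(1-\epsilon)/j<\alpha<1/(j+2)$, and let $D=\lfloor n^\alpha\rfloor$. Let $g^*$ be the product of $k$ copies of $g_j$, where $k$ is now the least odd integer with $k\ge\log^cn$. For large $n$, the function $g^*$ has at most $n/2$ bits, and $D^j\ge n^{1-\epsilon}$. By Lemma 10, $g^*$ has a $D^j$-counterweight of mass at most $2^{-\log^cn}$. A parity of $O(\log^cn)$ bits has a polynomial-size circuit of depth $c+1$, so $g^*\in\mathrm{AC}^0$. Lemma 9 completes the proof. ∎

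**Remark 16.** Apply the last step to the depth-three function of Theorem 7, with $\delta=\frac12$, in place of $g_j$. This gives variance $2^{-\tilde\Omega(\sqrt n)}$ at depth $c+4$. Together with Proposition 1, it places the transition from quasi-polynomial to exponential hardness at depth $H\ge5$ between $\delta=2^{-O(\log^Hn)}$ and $\delta=2^{-\log^{H-4}n}$.

### 5.4 Hardness of Approximating $\mathrm{AC}^0$

Fix $\epsilon$ and $c$, and put $\gamma=2^{-\log^cn}$. From now on, $\mathcal A$ is the family of Theorem 6 with parameters $\epsilon/2$ and $c+1$, and $F\in\mathrm{AC}^0$ is its induced function. Substituting into Theorems 3 and 4 gives:

**Corollary 17.** *Fix an admissible loss. For large $n$ and all $B,N,k,R\le2^{n^{1-\epsilon}}$:*

1. *If $\Psi$ is chosen from at most $1/\gamma$ unlabeled examples, the best hypothesis in $\mathcal H_\Psi$ has expected loss at least $\ell_0-\gamma$ on a random member of $\mathcal A$.*
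2. *Every depth-two network has loss at least $\ell_0-\gamma$ on $F$, under the $\gamma$-uniform distribution $\mathcal D'$.*
3. *Under the uniform distribution, every depth-two network has exponential loss at least $1-\gamma$ on $F$. For every $\Psi$, there is a $z$ such that the same bound holds for all of $\mathcal H_\Psi$ on $f_z$.*

Item 3 fails for the hinge and square losses. There the low-degree part of the target is a good approximation, and it is computed by a linear class, or a ReLU network, of quasi-polynomial size. So under the uniform distribution, the choice between two standard convex losses decides whether approximating $\mathrm{AC}^0$ has quasi-polynomial or nearly maximal cost.

**Remark 18.** By Definition 8, every polynomial $p$ of degree at most $n^{1-\epsilon}$ with $|p|\le1$ on the cube satisfies $|\langle g^*,p\rangle_{\mathcal U}|\le2^{-\log^cn}$. The low-degree approximators of Linial, Mansour and Nisan therefore cannot be made bounded without raising their degree to almost $n$.

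### 5.5 Hardness of Learning $\mathrm{AC}^0$

Substituting into Theorem 5 gives:

**Corollary 19.** *Suppose that an algorithm uses at most $2^{\log^cn}$ unlabeled examples, and at most $2^{n^{1-\epsilon}}$ correlation queries of tolerance at least $2^{-n^{1-\epsilon}}$. For large $n$, there are an $\mathrm{AC}^0$ target, a $\gamma$-uniform distribution and a valid oracle on which its expected zero-one loss is at least $\frac12-\gamma$.*

The gradient-descent bounds of Malach and Shalev-Shwartz (2020) depend on a family only through its variance, so they apply to $\mathcal A$ as well.

The depth in Theorem 6 grows as $\epsilon$ decreases, and we do not know whether this is necessary. We also do not know whether an $\mathrm{AC}^0$ family can have variance $2^{-n^{\Omega(1)}}$ when all its members share exactly the same non-uniform distribution.

## References

- A. Ambainis. Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. *Theory of Computing*, 2005.
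- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. *FOCS*, 2017.
- M. Bun and J. Thaler. The large-error approximate degree of $\mathrm{AC}^0$. *RANDOM*, 2019.
- G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. arXiv:1703.00066, 2017.
- W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning $\mathrm{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.
- A. Gollakota, S. Karmalkar and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.
- A. Klivans, K. Stavropoulos and A. Vasilyan. Learning constant-depth circuits in malicious noise models. arXiv:2411.03570, 2024.
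- N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. arXiv:2008.08059, 2020.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.
- A. Razborov and A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 2010.
- A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
- A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$. arXiv:1901.00988, 2019.
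- A. Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$. *CCC*, 2017.
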